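# Undecidability of Width-Independent Instantiation for Bit-Vector Arithmetic with Constant Divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a quantified bit-vector formula can be refuted by finitely many instances that do not depend on the width. Reynolds, King and Kuncak gave finite and monotonic selection functions for linear arithmetic, and proposed bit-vectors as a further target. We show that it is undecidable whether a given bit-vector formula has such a function. This holds for formulas given by one equation in two variables, built from addition, subtraction and bitwise conjunction, and known to be solvable at every width. The instances may also use multiplication, variable shifts, conditionals and division by numerals. If multiplication and variable shifts are omitted, they may instead use constants that depend arbitrarily on the width. We obtain corresponding results for loop-free synthesis, and for linear integer arithmetic with bitwise conjunction. Division by non-constant terms is not covered.

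## 1 Introduction

SMT solvers usually handle a universal quantifier by instantiating it until the instances become unsatisfiable. Reynolds, King and Kuncak [19] isolated what makes this a decision procedure: the *selection function* that chooses the instances should be finite and monotonic. They constructed such functions for all formulas of linear real and linear integer arithmetic with one quantifier alternation, and listed fixed-width bit-vectors as future work.

At a single width $w$, termination is trivial, since one can enumerate all $2^w$ values. The substantive question is whether a few symbolic instances suffice regardless of $w$. The natural place to ask it is the fragment with addition and bitwise operations, for the following reasons.

- Its quantified formulas are decidable by automata, for all widths at once [4]. In particular, a proposed set of instances from the fragment can be checked.
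- Over the integers, it extends linear arithmetic by one operator and remains satisfaction complete. This is the criterion suggested in [19] for choosing new theories.
- It is a standard language for the synthesis of loop-free programs [9], and solutions to single invocation synthesis problems are extracted from instances [18].

One might hope for a procedure that finds width-independent instances when they exist and reports failure otherwise. This paper shows that there is none. From a Turing machine we compute an equation $e(a,x)\approx 0$ that has a solution $x$ for every $a$ at every width. If the machine halts, one term over $+$, $-$ and $\&$ solves the equation. If it does not, no finite set of terms does, even with multiplication, variable shifts, conditionals and division by numerals.

**Related Work.** Niemetz et al. [14] developed selection functions for bit-vectors from invertibility conditions. With the help of choice terms, these eliminate the quantifier from certain literals in which the variable occurs once. Width-independent reasoning by translation to integer arithmetic is studied in [15]. Undecidability results for syntax-guided synthesis appear in [5], where the grammar is part of the input. Here the language of solutions is fixed.

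The closest negative result is due to Ajtai [1]. For a full set of word operations, including multiplication and division, he gave an existential formula with no width-independent quantifier-free equivalent. His terms are more general than ours. Our formulas lie in a decidable fragment, and we show that its good and bad formulas cannot be told apart.

The connection between addition on bit-vectors and counter-free automata is due to Bergeron and Hamel [2] and Serre [20]; see also [16]. That work concerns the computation of a given function or language, whereas an equation may have many solutions among which to choose. A related problem without carries, unification in the temporal logic with only the next operator, is decidable [8].

Our proof borrows three ideas. The teams of Section 3 are a version of explorable automata [10], and the device of parking and restarting their members comes from hardness proofs for population control [3]. The self-reference follows the pattern of recursive compression [6, 11]. The use of widely spaced inputs, on which machine words behave like polynomials, is familiar from lower bounds for random access machines [12].

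**Contributions.** Section 2 relates selection functions to finite sets of solutions. Section 3 proves the statement about automata on which the reduction rests, and Section 4 encodes it in one equation. Section 5 shows that stronger instances do not help with these equations. Its main step concerns multiplication, which is not a finite-state operation: on suitably sparse inputs, the relevant bits of any term are still computed by an automaton with only solvable groups. The main result is Theorem 2.

### 1.1 Preliminaries

Let $B_w=\{0,\dots,2^w-1\}$ with arithmetic modulo $2^w$. Integers are written in two's complement, and bit $0$ is the least significant. The theory BV has the models $B_w$ for $w\ge1$. The theory BZ has the single model $\mathbb Z$. We use three classes of terms.

- *Basic terms* are built from variables and integer numerals by $+$, $-$ and bitwise conjunction $\&$. They express all bitwise operations and multiplication by numerals. Their evaluation commutes with reduction modulo $2^w$.
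- *General terms* may also use multiplication, $\mathsf{ite}$ with any condition, the logical shifts $s\ll t$ and $s\gg t$, and $s\ \mathsf{div}\ c=\lfloor s/c\rfloor$ for positive numerals $c$. A shift by $t\ge w$ yields $0$. Over $\mathbb Z$ we allow shifts by numerals only.
- *Templates* extend basic terms by $\mathsf{ite}$, by $\mathsf{div}\ c$, and by *parameters*, whose values may be chosen separately at each width.

General terms also express arithmetic shifts, and signed division and remainder by positive numerals.

An *automaton* over an alphabet $A$ is a finite nonempty set $S$ with a map $(s,a)\mapsto sa$, extended to words. Its transition monoid is $\mathrm{Mon}(S)$. It is *counter-free* if every sequence $s,su,su^2,\dots$ is eventually constant. It is *solvable* if every group contained in $\mathrm{Mon}(S)$ is solvable. Counter-free automata are solvable. A *cascade* of $S$ and $R$ is an automaton on $S\times R$ in which $S$ reads the input, and $R$ reads a letter, or nothing, determined by the input letter and the state of $S$.

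We use the following standard facts.

- **(F1)** Counter-free automata and solvable automata are each closed under cascades, and hence under products [7].
- **(F2)** A group that is a homomorphic image of a subsemigroup of $\mathrm{Mon}(S)$ is an image of a subgroup [7]. Say that $S'$ is *derived* from $S$ if it arises from a power $S^j$ by letting each new letter act as a fixed word and restricting to a nonempty closed set of states. Then $\mathrm{Mon}(S')$ is a quotient of a submonoid of $\mathrm{Mon}(S)$. So it is no larger, and $S'$ is solvable if $S$ is.
- **(F3)** Let $S$ be counter-free over $\{0,1\}$, and let $s_0,s\in S$. Some temporal formula holds at position $i$ of $b_0b_1\dots$ exactly when $s_0b_0\cdots b_i=s$. It is built from the current bit by Boolean connectives and strict *since* [13, 22].
- **(F4)** Let FO+MOD be first-order logic on words, with order and modular counting quantifiers. The languages it defines are recognized by solvable automata [21].
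- **(F5)** Given a Turing machine $C$, a string $y$ and $n\ge1$, the tableau construction yields a 3-CNF with $2n^2+1$ distinguished variables. Values of these extend to a satisfying assignment exactly when $C$ accepts $y$ followed by those values within $2^n$ steps. There are $(|C|+|y|+2^n)^{O(1)}$ variables and clauses. Their numbers, and the $j$-th clause, are computable in time polynomial in $|C|+|y|+n$ (see [17]).

## 2 Quantifier Instantiation for Bit-Vectors

The procedure $\mathcal P_{\mathcal S}$ of [19] takes a formula $\exists a\,\forall x\,\varphi[a,x]$ and maintains a set $\Gamma$ of instances. It stops when $\Gamma$ or $\Gamma\cup\{\neg\varphi[a,x]\}$ is unsatisfiable. Otherwise it takes a model of the latter set, obtains a term $t(a)$ from the selection function $\mathcal S$, and adds $\varphi[a,t]$ to $\Gamma$.

The function $\mathcal S$ is *finite* if it has finitely many values. It is *monotonic* if it never returns a term $t$ with $\Gamma\models\varphi[a,t]$. We count only iterations, so the ground satisfiability checks may be given by an oracle.

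### 2.1 Covers and Termination

Throughout, $\varphi$ is $e(a,x)\not\approx0$, where $e$ is basic and $\forall a\,\exists x\; e\approx0$ holds in every model of the theory. The input to $\mathcal P_{\mathcal S}$ is therefore unsatisfiable.

**Definition 1.** A set $T$ of terms in $a$ *covers* $e$ in a model if, for every value of $a$, some $t\in T$ satisfies $e(a,t(a))\approx0$. A set of templates covers $e$ in $B_w$ if it does so for some values of its parameters.

**Lemma 1.** *For any class $\mathcal T$ of terms, the following are equivalent.*

1. *There is a finite and monotonic selection function for $\varphi$ with values in $\mathcal T$.*
2. *Some run of the procedure with terms from $\mathcal T$ terminates.*
3. *Some finite subset of $\mathcal T$ covers $e$ in every model of the theory.*

*Proof.* A monotonic function never repeats a term in a run, so 1 implies 2. When a run stops, $\Gamma\cup\{e(a,x)\approx0\}$ is unsatisfiable. Since $x$ does not occur in $\Gamma$ and the equation is always solvable, $\Gamma$ itself is unsatisfiable. This gives 3. Given 3, return the first term of the cover that solves the equation in the current model. This function is finite, and it is monotonic because that model satisfies $\Gamma$. ∎

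### 2.2 Connection to Synthesis

A cover with one element is a loop-free program that solves the single invocation conjecture $\exists f\,\forall a\; e(a,f(a))\approx0$. A larger finite cover gives such a program by case distinction [18].

*Example 1.* Let $e$ be $x\oplus(a\mid 2x)$. The equation says that bit $i$ of $x$ is the disjunction of bits $0,\dots,i$ of $a$. The term $a\mid -a$ covers $e$ at every width. The carry chain in $-a$ transports information over an unbounded distance. ∎

## 3 Controllers for Finite Arenas

**Definition 2.** An *arena* is a finite nonempty set $Q$ with a relation $\to_a$ for each letter $a$. It is *total* if every state has a successor for every letter. A *controller* is an automaton $S$ with a map $\pi:S\to Q$ such that $\pi(s)\to_a\pi(sa)$ for all $s$ and $a$.

A controller corresponds to one instance. The next notion corresponds to a finite set of instances. Let $Q^\bot$ be $Q$ with a new state $\bot$, and with the additional transitions $q\to_a\bot$ for all $q\in Q\cup\{\bot\}$ and all $a$.

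**Definition 3.** A *team* for $Q$ from $q_0\in Q$ is a controller $(S,\pi)$ for $Q^\bot$ such that, for every word $u$, some $s$ has $\pi(s)=q_0$ and $\pi(su)\ne\bot$. The states in $\pi^{-1}(q_0)$ are its *members*.

We show that a controller can simulate a team, and that a team can simulate a controller for an exponentially larger arena. We then iterate these two steps.

### 3.1 From Teams to Controllers

A counter-free automaton cannot compute products in a nontrivial group. It can do so if it may guess a label of the next letter and is excused whenever the guess is right.

**Lemma 2.** *Let $G$ be a finite group and $K$ a finite nonempty set. There is a counter-free automaton $R$ over $G\times K$, with maps $\gamma:R\to K$ and $\rho:R\to G$, such that*
$$\gamma(r)\neq\kappa\quad\Longrightarrow\quad\rho(r\cdot(h,\kappa))=\rho(r)\,h .$$

*Proof.* First let $K=\{0,1\}$ and $G=\{g_0,\dots,g_{N-1}\}$. A wrong guess determines the input bit, so the automaton can use its guesses to write its value into the input in unary.

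The states are the triples $(i,l,g)$ with $0\le l\le i<N$ and $g\in G$. The value $\rho$ is $g_ig$. The guess $\gamma$ is $0$ if $l<i$, and $1$ if $l=i$.

- On $(h,1)$, the state becomes $(\max(i,l+1),\,l+1,\,gh)$ if $l<N-1$, and is unchanged otherwise.
- On $(h,0)$, it becomes $(i',0,1_G)$, where $g_{i'}=g_lgh$.

The guess is wrong when $l<i$ and the bit is $1$, or when $l=i$ and the bit is $0$. In both cases $\rho$ is multiplied by $h$.

The pair $(l,g)$ evolves independently of $i$. A letter with bit $0$ resets this pair, and the next such letter then determines $i$. Hence, if $u$ contains such a letter, $su^2$ does not depend on $s$. If $u$ is nonempty and contains none, its powers raise $l$ to $N-1$, after which the state is fixed. Thus the automaton is counter-free.

Next let $(R,\gamma,\rho)$ work for $K$, and $(R',\gamma',\rho')$ for $\{0,1\}$. We form a cascade for $K\times\{0,1\}$. On $(h,(\kappa,b))$, the first component moves from $r$ to $r^+=r\cdot(h,\kappa)$. The second reads $(\rho(r)h\rho(r^+)^{-1},b)$ if $\gamma(r)=\kappa$, and nothing otherwise. The guess is $(\gamma(r),\gamma'(r'))$ and the value is $\rho'(r')\rho(r)$.

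If $\gamma(r)\ne\kappa$, then $r'$ is unchanged and the value is multiplied by $h$. If $\gamma(r)=\kappa$ and $\gamma'(r')\neq b$, the new value is
$$\rho'(r')\cdot\rho(r)h\rho(r^+)^{-1}\cdot\rho(r^+)=\rho'(r')\rho(r)h.$$
By (F1), this proves the lemma for $K=\{0,1\}^j$. Any $K$ embeds in such a set, and guesses outside $K$ can be replaced arbitrarily. ∎

From now on $G$ is the alternating group $A_5$, which is not solvable. Given an arena $Q$ over $A$ and a state $q_0$, define a total arena $Q^\#$ on $Q^\bot\times G$. Its letters are those of $A$ and new letters $\#_h$ for $h\in G$. Its transitions are:

- $(q,g)\to_a(q',g)$ whenever $q\to_aq'$ in $Q^\bot$;
- $(\bot,g)\to_{\#_h}(q_0,gh)$;
- $(q,g)\to_{\#_h}(q_0,g')$ for all $g'$, whenever $q\neq\bot$.

**Lemma 3.** *If $Q$ has a counter-free team from $q_0$, then $Q^\#$ has a counter-free controller. If $S$ is a solvable controller for $Q^\#$, then $Q$ has a team from $q_0$ derived from $S$.*

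*Proof.* Let $(S,\pi)$ be a counter-free team with set of members $K$. For each $m\in\mathrm{Mon}(S)$, choose a member $\kappa(m)$ with $\pi(\kappa(m)m)\neq\bot$.

Let $\mathrm{Mon}(S)$ record the transformation induced by the input since the last letter $\#_h$. This is a counter-free automaton. Cascade it with the automaton $R$ of Lemma 2, which reads $(h,\kappa(m))$ on $\#_h$ and nothing on other letters. Map $(m,r)$ to $(\pi(\gamma(r)m),\rho(r))$.

Transitions on $A$ are respected. After $\#_h$ the first component is $q_0$. If it was $\bot$ before, then $\gamma(r)\ne\kappa(m)$, so the second component is multiplied by $h$. We thus have a controller.

Conversely, let $(S,(\pi_1,\pi_2))$ be a solvable controller for $Q^\#$. Restricted to $A$, the pair $(S,\pi_1)$ is a controller for $Q^\bot$. It has a member $s$, reached after any $\#_h$. Suppose that some $u\in A^*$ sends all members to $\bot$. Then $u\#_h$ sends members to members and multiplies $\pi_2$ by $h$. Consequently $m\mapsto\pi_2(s)^{-1}\pi_2(sm)$ is a homomorphism onto $G$ from the subsemigroup generated by the words $u\#_h$. This contradicts (F2). ∎

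### 3.2 From Succinct Arenas to Teams

Let $\Phi$ be a nonempty 3-CNF with clauses $C_j$, whose variables include $y_0$, $\vec y=(y_1,\dots,y_\ell)$ and $\vec y\,'=(y'_1,\dots,y'_\ell)$, where $\ell\ge1$. It describes an arena $Q(\Phi)$ on $\{0,1\}^\ell$ over $\{0,1\}$. Here $q\to_cq'$ if some satisfying assignment gives $(\vec y,y_0,\vec y\,')$ the value $(q,c,q')$.

A *role* is a pair $\theta=(j,i)$ of a clause index and an index $1\le i\le\ell$. Its *scope* $V_\theta$ consists of the variables of $C_j$ together with $y_0,y_i,y_i'$. Figure 1 defines an arena $W(\Phi)$ of size polynomial in $\Phi$.

> **States:** $\mathsf{idle}$, $\mathsf{win}$, and the *active* states $(\theta,\alpha)$, where $\theta=(j,i)$ and $\alpha:V_\theta\to\{0,1\}$ satisfies $C_j$.
>
> **Letters:** $0$ and $1$; $\mathsf{keep}_{v,b}$ for each variable $v$ and bit $b$; $\mathsf{check}_\eta$ for each role $\eta$.
>
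> **Transitions from $(\theta,\alpha)$:**
> - On $c\in\{0,1\}$, go to any $(\theta,\alpha')$ with $\alpha'(y_0)=c$ and $\alpha'(y_i)=\alpha(y'_i)$.
> - On $\mathsf{keep}_{v,b}$ with $v\in V_\theta$, stay if $\alpha(v)=b$, and go to $\mathsf{idle}$ otherwise. If $v\notin V_\theta$, both moves are allowed.
> - On $\mathsf{check}_\theta$, go to $\mathsf{win}$. There is no transition on the other check letters.
>
> **Other transitions:** $\mathsf{idle}$ goes to any active state on a check letter, and loops on all other letters. $\mathsf{win}$ loops on every letter.

**Fig. 1.** The arena $W(\Phi)$.

**Lemma 4.** *If $Q(\Phi)$ has a counter-free controller, then $W(\Phi)$ has a counter-free team from $\mathsf{idle}$. If $S$ is any team for $W(\Phi)$ from $\mathsf{idle}$, then $Q(\Phi)$ has a controller derived from $S$.*

*Proof.* Let $(S,\pi)$ be a counter-free controller, and fix $s_0\in S$. For each $(s,c)$, choose a satisfying assignment $\beta_{s,c}$ witnessing $\pi(s)\to_c\pi(sc)$. The team consists of one copy, for each role $\theta$, of an automaton with states $\mathsf{idle}$, $\mathsf{win}$, $\bot$ and the pairs $(s,c)$. A pair is mapped to $(\theta,\beta_{s,c}|_{V_\theta})$. It moves as follows.

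- On $c'\in\{0,1\}$, it goes to $(sc,c')$.
- On $\mathsf{keep}_{v,b}$, it stays if $\beta_{s,c}(v)=b$, and goes to $\mathsf{idle}$ otherwise.
- On $\mathsf{check}_\eta$, it goes to $\mathsf{win}$ if $\eta=\theta$, and to $\bot$ otherwise.

The state $\mathsf{idle}$ goes to $(s_0,0)$ on check letters and loops otherwise. The states $\mathsf{win}$ and $\bot$ are absorbing.

These moves respect $W(\Phi)^\bot$. Started in $\mathsf{idle}$, all copies agree until a check letter is read while they are active, and then one copy wins. So we have a team.

To see that it is counter-free, consider the powers of a word $u$. Immediately after a check letter, the state is $(s_0,0)$ or absorbing. This settles the case where $u$ contains such a letter. Otherwise, a run from a pair either becomes idle forever, or ignores the keep letters and follows the counter-free rule $(s,c)c'=(sc,c')$.

Conversely, let $(S,\pi)$ be a team. Call a member $s$ *live* after a word $u$ if $\pi(su)\neq\bot$, and *active* if $\pi(su)$ is an active state. Call $u$ *quiet* if no member is at $\mathsf{win}$ after $u$. The empty word is quiet.

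Consider the quiet words with the fewest live members. This number is positive. Some such word has an active member: if all live members are idle, append a check letter, which keeps the word quiet and by minimality kills no member. Among these words with an active member, call *extremal* those with the fewest active members. An extremal word $u$ has three properties.

1. *Every role is held by an active member.* If $\theta$ is not, then $u\,\mathsf{check}_\theta$ is quiet and has fewer live members.
2. *Active members agree on their common variables.* If two disagree on $v$, then $u\,\mathsf{keep}_{v,0}$ is quiet, so by minimality no member dies. One of the two stays active and the other becomes idle. Idle members stay idle, so this contradicts extremality.
3. *The words $u0$ and $u1$ are extremal.* They are quiet, so no member dies, and the same members are active.

By 1 and 2, the assignments of the active members combine into an assignment $\alpha_u$ satisfying $\Phi$. By 3 and Figure 1, $\alpha_{uc}(y_0)=c$ and $\alpha_{uc}(\vec y)=\alpha_u(\vec y\,')$. Therefore $\alpha_u(\vec y\,')\to_c\alpha_{uc}(\vec y\,')$ in $Q(\Phi)$.

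Fix an extremal $u$. The tuples of states of all members after $uv$, for $v\in\{0,1\}^*$, form an automaton derived from $S$. Each tuple determines $\alpha_{uv}(\vec y\,')$, and this map makes it a controller. ∎

### 3.3 Iterating the Construction

List the letters of $W(\Phi)^\#$, with $q_0=\mathsf{idle}$, as $a_0,\dots,a_{r-1}$. Note that $r\ge\ell$. Let $\mathrm{Comp}(\Phi)$ be the arena over $\{0,1\}$ whose states are the pairs $(q,i)$, with $q$ a state of $W(\Phi)^\#$ and $0\le i<r$. Its transitions are
$$(q,i)\to_0(q,\min(i+1,r-1)),\qquad (q,i)\to_1(q',0)\ \text{ if }q\to_{a_i}q'.$$
This arena is total.

**Lemma 5.** *If $Q(\Phi)$ has a counter-free controller, so does $\mathrm{Comp}(\Phi)$. If $S$ is a solvable controller for $\mathrm{Comp}(\Phi)$, then $|\mathrm{Mon}(S)|\ge\ell$, and $Q(\Phi)$ has a solvable controller $S'$ with $|\mathrm{Mon}(S')|\le|\mathrm{Mon}(S)|$.*

*Proof.* For the first claim, Lemmas 4 and 3 give a counter-free controller for $W(\Phi)^\#$. The automaton maintaining $i$ is counter-free, and we cascade it with this controller.

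For the second, the words $10^i$ with $i<r$ lead to different values of the second component, so they act differently on $S$. Restrict $S$ to the states whose image has second component $0$, and let $a_i$ act as $0^i1$. This is a derived controller for $W(\Phi)^\#$. Now apply Lemmas 3 and 4, and (F2). ∎

**Theorem 1.** *From a Turing machine $M$ one can compute a total arena $Q_M$ over $\{0,1\}$ with the following properties. If $M$ halts on the empty input, then $Q_M$ has a counter-free controller. Otherwise it has no solvable controller.*

*Proof.* For a machine $C$, let $\Phi(C,M,n)$ be the formula of (F5), with $\ell=n^2$, for the relation "$C$ accepts $(C,M,1^n,q,c,q')$ within $2^n$ steps".

A state of $\mathrm{Comp}(\Phi(C,M,n+1))$ is specified by a role, a letter index and boundedly many further bits. It therefore has a name of $O(n+\log(|C|+|M|))$ bits. Testing a name or a transition requires looking up only boundedly many clauses. By (F5), it takes time polynomial in $|C|+|M|+n$.

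Define a machine $U$ on inputs $(C,M,1^n,q,c,q')$ with $|q|=|q'|=n^2$. If $M$ halts within $n$ steps, $U$ accepts. Otherwise it accepts exactly when $q$ and $q'$ are padded names of states of $\mathrm{Comp}(\Phi(C,M,n+1))$ with $q\to_cq'$. The machine $U$ never runs $C$, and its running time is polynomial.

Put $\Phi_n=\Phi(U,M,n)$. From $M$ we can compute $n_0$ such that, for all $n\ge n_0$, the names fit in $n^2$ bits and $U$ stops within $2^n$ steps. For these $n$ there are two cases.

- If $M$ halts within $n$ steps, then $Q(\Phi_n)$ has all possible transitions.
- Otherwise, $Q(\Phi_n)$ is $\mathrm{Comp}(\Phi_{n+1})$ together with isolated states, which no controller can use.

Let $Q_M=\mathrm{Comp}(\Phi_{n_0})$. If $M$ halts, take the least $n\ge n_0$ in the first case. Then $Q(\Phi_n)$ has a controller with one state. Repeated use of Lemma 5 gives a counter-free controller for $Q_M$.

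Suppose that $M$ does not halt and that $S$ is a solvable controller for $Q_M$. By Lemma 5 and induction, each $\mathrm{Comp}(\Phi_n)$ with $n\ge n_0$ has a solvable controller whose monoid has at most $|\mathrm{Mon}(S)|$ elements. The same lemma then gives $|\mathrm{Mon}(S)|\ge n^2$ for all these $n$, which is impossible. ∎

## 4 Instantiation with Basic Terms

Fix a total arena $Q=\{1,\dots,|Q|\}$ over $\{0,1\}$, and let $k=\max(7,|Q|)$. Write $a[i]$ for the number formed by bits $i,\dots,i+k-1$ of $a$. We identify the state $q$ with the window value $2^{q-1}$. We add a neutral letter $\varepsilon$, for which $\to_\varepsilon$ is equality.

The *codewords* for the three letters are the window values
$$z_\varepsilon=3,\qquad z_0=3+8,\qquad z_1=3+32 .$$
Each begins with two ones, has no other adjacent ones, and ends with a zero. Hence two occurrences of codewords cannot overlap, and an integer contains only finitely many.

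Consider the following conditions at a position $i\ge0$.

- **(E1)** If $a[i]$ is a codeword, then $x[i+k]$ is a state.
- **(E2)** If $a[i]$ is a codeword and $a[i+k]=z_c$, then $x[i+k]\to_cx[i+2k]$.

These involve only bits $i,\dots,i+3k-1$. So there is a bitwise combination $e_Q(a,x)$ of the terms $2^la$ and $2^lx$, for $0\le l<3k$, whose bit $j$ is $1$ exactly when a condition fails at $i=j-3k+1$. For negative $i$ nothing fails, since the window then begins with a zero.

The term $e_Q$ is basic. The equation $e_Q\approx0$ holds in $\mathbb Z$ exactly when the conditions hold for all $i$, and in $B_w$ exactly when they hold for $i\le w-3k$.

**Lemma 6.** *The formula $\forall a\,\exists x\;e_Q\approx0$ holds in $\mathbb Z$ and in every $B_w$. If $Q$ has a counter-free controller, then one basic term covers $e_Q$ in all these models.*

*Proof.* It suffices to work in $\mathbb Z$ and then reduce modulo $2^w$. Let the codewords in $a$ start at $i_1<i_2<\cdots$, with letters $c_1,c_2,\dots$. Since $Q$ is total, there is a path $q_0\to_{c_1}q_1\to_{c_2}\cdots$. The windows following the codewords are disjoint, so $x=\sum_h2^{i_h+k+q_h-1}$ satisfies (E1) and (E2).

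Now choose the path by running a counter-free controller from a fixed state, skipping neutral letters. Cascade a register holding the last $k$ bits of $a$, initially zero, with this controller. The cascade is counter-free. By (F3), for each $q$ some temporal formula holds at $j$ exactly when a codeword ends at $j$ and the path is then at $q$.

Following [2, 20], we translate each temporal formula to a basic term whose bits are its truth values. Boolean connectives become bitwise operations. If $s$ and $t$ translate $\phi$ and $\psi$, then "$\phi$ strictly since $\psi$" is translated by
$$((s\mid t)+t)\oplus(s\mid t)\oplus t .$$
Indeed, this is the vector of carries $r_j$ in $(s\mid t)+t$, and these satisfy $r_0=0$ and $r_{j+1}=t_j\vee(s_j\wedge r_j)$.

Let $t_q(a)$ be the term obtained for $q$. Then $\sum_q2^qt_q(a)$ is the solution $x$ above. ∎

## 5 Instantiation with General Terms and Templates

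We now show that a finite cover of $e_Q$ yields a solvable controller for $Q$. The next lemma passes from finitely many candidates to one.

Let $S$ be an automaton over $\{0,1\}$ with a state $s_0$, and let $\pi$ map $S$ to window values. Say that $\pi$ *survives* a nonempty word $u=u_1\cdots u_n$ if $\pi(s_0u_1),\pi(s_0u_1u_2),\dots,\pi(s_0u)$ is a path in $Q$ labelled $u_2\cdots u_n$.

**Lemma 7.** *Let $S$ be solvable, and let $\Pi$ be a finite set of such maps. If every nonempty word is survived by some map in $\Pi$, then $Q$ has a solvable controller.*

*Proof.* The set of survivors can only shrink as a word is extended. Choose $u$ with the fewest survivors, and let $\pi$ be one of them. It survives every extension of $u$. So the states reachable from $s_0u$, with $\pi$, form a controller. ∎

### 5.1 Removing Conditionals, Divisions and Shifts

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator. Each element has a residue modulo every $2^i$, and hence a sequence of bits. The sequences that arise are exactly the eventually periodic ones, so the ring is closed under $\&$. The number $B=3/(1-2^k)$ consists of the codeword $z_\varepsilon$ repeated forever.

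A *polynomial term* is built from variables and constants in $\mathbb Z_{(2)}$ by $+$, $\cdot$ and $\&$. Such terms preserve congruence modulo every $2^i$.

**Lemma 8.** *For each general term $t(a)$ there are $d$, $w_0$ and a finite set $F$ of polynomial terms with the following property. Let $w\ge w_0$ and $a\in B_w$, and suppose that $a\equiv B\pmod{2^P}$ for some $P$ with $2\log_2w\le P\le w$. Then*
$$2^d\,t(a)\equiv f(a)\pmod{2^w}\quad\text{for some }f\in F.$$
*Over $\mathbb Z$ the same holds with equality, for all $a$. For a template it holds for all $a$ and all parameter values, with the parameters as further variables, and every product in $F$ has a constant factor.*

*Proof.* We use induction on $t$. Multiplying $F$ by $2$ increases $d$, so we may use a common $d$ for the arguments of an operator. Variables, numerals, $+$, $-$ and $\&$ are immediate. For a product, multiply the polynomial terms and double $d$. For $\mathsf{ite}$, take the union of the sets for the two branches.

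Consider $s\ \mathsf{div}\ c$, where $c=2^j\kappa$ with $\kappa$ odd. Its value is $(s-r)/c$ for some $0\le r<c$. If $2^ds\equiv f$, then
$$2^{d+j}(s\ \mathsf{div}\ c)\equiv\kappa^{-1}(f-2^dr).$$
We include these terms for all $r$ and $f$.

Finally, consider a shift by a term $s$ with value $v$. If $v\ge w$, the result is $0$. Otherwise $2^dv\equiv f(a)\equiv f(B)\pmod{2^P}$ for one of the finitely many $f$ associated with $s$. Write $f(B)=\mu/\nu$ with $\nu$ odd. The integer $2^d\nu v-\mu$ is divisible by $2^P\ge w^2$. For large $w$ its absolute value is less than $w^2$, so it is zero.

Thus $v$ lies in a finite set independent of $w$. For each such $v$, the shift is a multiplication or division by the numeral $2^v$, and we take the union of these cases. Only this last step used the assumption on $a$. ∎

### 5.2 Polynomial Terms on Sparse Inputs

The *degree* of a polynomial term is $0$ for constants and $1$ for $a$. It is additive for products, and is the maximum of the degrees for $+$ and $\&$. Fix a degree bound $D\ge1$. For a positive multiple $P$ of $k$ and a word $u\in\{0,1\}^n$, put
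$$p_i=P(D+1)^i,\qquad X_i=2^{p_i},\qquad a_u=B+\sum_{i=1}^n(z_{u_i}-3)X_i .$$
Thus $a_u$ has the codeword $z_{u_i}$ at position $p_i$, and $z_\varepsilon$ at all other multiples of $k$.

**Lemma 9.** *Let $f(a)$ be a polynomial term of degree at most $D$, and let $j\ge0$. There are $P_0$ and a language $L$ definable in FO+MOD with the following property. For all positive multiples $P$ of $P_0$ and all $u$ of length $n\ge1$, bit $p_n+j$ of $f(a_u)$ is $1$ exactly when $u\in L$.*

*Proof.* Consider the monomials $X_{i_1}\cdots X_{i_g}$ with $n\ge i_1\ge\dots\ge i_g\ge1$ and $0\le g\le D$. Their binary logarithms are distinct multiples of $P$, because the multiplicities of the indices are digits in base $D+1$. Their numerical order is the lexicographic order of the index tuples.

A monomial is thus a bounded tuple of positions of $u$. In FO+MOD we can compare monomials and quantify over them. By nesting modular quantifiers, we can also count them modulo a fixed number.

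We claim that, whenever $P$ is a multiple of a suitable $P_0$,
$$f(a_u)=\sum_mc_m(u)\,m, \tag{1}$$
where the coefficients have the following properties.

- They lie in a finite subset of $\mathbb Z_{(2)}$ that is independent of $u$, and they do not depend on $P$.
- They vanish when the degree of $m$ exceeds that of $f$.
- For each value $c$, the condition $c_m(u)=c$ is definable in FO+MOD.

*Reading bits.* We first describe the bits of any number $s$ of the form (1). List the monomials as $2^{o_0}<2^{o_1}<\cdots$, where $o_0=0$, with coefficients $c_0,c_1,\dots$. Let $N$ be an odd common denominator of all possible coefficients. Replace $P_0$ by a multiple so that $2^{P_0}\equiv1\pmod N$, and $2^{P_0}>N(1+|c|)$ for every possible coefficient $c$.

Let $\sigma_\Delta(y)=(y-(y\bmod2^\Delta))/2^\Delta$ be the result of deleting the lowest $\Delta$ bits of $y$. Suppose that $\Delta$ is a positive multiple of $P_0$, that $y\in\frac1N\mathbb Z$, and that $N|y|<2^{P_0}$. Then $\sigma_\Delta(y)$ belongs to $\frac1N\mathbb Z$ and lies strictly between $-1-\frac1N$ and $\frac1N$. It therefore lies in $[-1,0]$. It is congruent to $y$ modulo $1$, since $2^\Delta\equiv1\pmod N$.

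So $\sigma_\Delta(y)$ equals a number $\tau(y)$ independent of $\Delta$. For $y\notin\mathbb Z$, this is the element of $(-1,0)$ congruent to $y$ modulo $1$. For $y\in\mathbb Z$, it is $0$ if $y\ge0$, and $-1$ otherwise.

Define carries by $\beta_0=0$ and $\beta_{h+1}=\tau(\beta_h+c_h)$. By induction,
$$\sigma_{o_h}(s)=\beta_h+\sum_{g\ge h}c_g2^{o_g-o_h}.$$
Hence the bits of $s$ from $o_h$ to $o_{h+1}-1$ are the initial bits of $\beta_h+c_h$. For the last monomial, this holds for all remaining bits.

The carries take finitely many values, and they are definable. Indeed, $\beta_h\equiv\sum_{g<h}c_g\pmod1$, and this residue is found by counting, modulo $N$, the smaller monomials with each coefficient. A nonzero residue determines $\beta_h$.

Suppose the residue is zero. If all earlier coefficients vanish, then $\beta_h=0$. Otherwise let $g<h$ be the last index with $c_g\ne0$. As $\tau$ fixes every carry, $\beta_h=\tau(\beta_g+c_g)$. Here $\beta_g+c_g$ is an integer and $\beta_g\in[-1,0]$. So $\beta_h$ is $0$ if $c_g>0$, and $-1$ if $c_g<0$. This condition is definable too.

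*Proof of the claim.* We use induction on $f$. Constants, the variable and sums are immediate. In a product, the coefficient of $m$ is $\sum c_{m'}c'_{m''}$, taken over the factorizations $m=m'm''$. There are at most $2^D$ of these, and they are read off from the index tuple of $m$. So the three properties are preserved.

For $s\,\&\,s'$, with carries $\beta_h$ and $\beta'_h$, put
$$\lambda_h=(\beta_h+c_h)\,\&\,(\beta'_h+c'_h),\qquad c''_h=\lambda_h-(\beta_h\,\&\,\beta'_h).$$
Let $\Delta=o_{h+1}-o_h$. Since $\sigma_\Delta$ commutes with $\&$, the bits of $s\,\&\,s'$ from $o_h$ to $o_{h+1}-1$ form the integer
$$\lambda_h\bmod2^\Delta=\lambda_h-2^\Delta(\beta_{h+1}\,\&\,\beta'_{h+1}).$$
For the last monomial, the remaining bits form $\lambda_h$. Summing with weights $2^{o_h}$ gives $s\,\&\,s'=\sum_hc''_h2^{o_h}$. The new coefficients are definable, take finitely many values, and vanish when $c_h=c'_h=0$. This proves the claim.

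Finally, take $P_0>j$. Bit $p_n+j$ of $f(a_u)$ is then bit $j$ of $\beta_h+c_h$, where $2^{o_h}=X_n$. This is a definable property of $u$. ∎

**Lemma 10.** *If a finite set of general terms covers $e_Q$ at infinitely many widths, or in $\mathbb Z$, then $Q$ has a solvable controller.*

*Proof.* Apply Lemma 8 to the terms of the cover with a common $d$. Let $F$ be the union of the resulting sets, and let $D\ge1$ bound its degrees. For $f\in F$ and $|u|=n\ge1$, consider the window $f(a_u)[p_n+k+d]$.

By Lemma 9, this window is independent of $P$ when $P$ is a multiple of some $P_0$. We take $P_0$ divisible by $k$ and at least $3k+d$. By (F4) and (F1), there are a solvable automaton $S$, a state $s_0$ and maps $\pi_f$ such that the window equals $\pi_f(s_0u)$.

Fix $u$ of length $n$. Choose a sufficiently large width $w$ at which the terms cover $e_Q$, and a multiple $P$ of $P_0$ with
$$2\log_2w\le P\le w/(D+1)^{n+1}.$$
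Let $a=a_u\bmod2^w$. Some term of the cover has a value $x$ with $e_Q(a,x)\approx0$. By Lemma 8, $2^dx\equiv f(a_u)\pmod{2^w}$ for some $f\in F$. Over $\mathbb Z$, we use the same integer $a$ for any large $w$ and reach the same conclusion.

For $i\le n$ we have $a_u\equiv a_{u_1\cdots u_i}\pmod{2^{p_{i+1}}}$, and $f$ preserves this congruence. Therefore $x[p_i+k]=\pi_f(s_0u_1\cdots u_i)$. All codewords between the positions $p_i$ are neutral. By (E1) and (E2), $\pi_f$ survives $u$. Lemma 7 now applies. ∎

### 5.3 Width-Dependent Constants

**Lemma 11.** *If a finite set of templates covers $e_Q$ at infinitely many widths, then $Q$ has a solvable controller.*

*Proof.* Obtain $F$ and $d$ from Lemma 8, with $d$ a multiple of $k$. We first show that each $f\in F$ is computed by a solvable automaton with output, which reads the bits of $a$ and of the parameters from position $0$ upwards.

Addition, negation, conjunction and integer constants need only counter-free automata. To divide by an odd $\kappa>0$, use the states $0,\dots,\kappa-1$, starting from $0$. In state $r$, on bit $b$, output $o=(r+b)\bmod2$ and move to $(r+\kappa o-b)/2$. After $i$ steps,
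$$\kappa\cdot(\text{output}\bmod2^i)=(\text{input}\bmod2^i)+2^ir,$$
so the output is correct. Each letter acts on $\mathbb Z/\kappa$ as the affine bijection $r\mapsto(r-b)/2$, and the affine group is solvable. The assertion follows by (F1).

Run these automata in parallel, and store the last $k$ output bits of each $f$ as a window value $\pi_f$. The resulting automaton $S$ is solvable and does not depend on the width.

Fix a width $w$ and parameter values for which the templates cover $e_Q$. Consider the multiples $i<i'$ of $d+2k$ that are at most $w-3k$. For $c\in\{0,1\}$, let $\delta_c(i,i')$ be the transformation of $S$ induced by positions $i,\dots,i'-1$, when $a$ has $z_c$ at $i$ followed by copies of $z_\varepsilon$. Colour $\{i,i'\}$ by the pair of these two transformations.

By Ramsey's theorem, for each $n$ and all large enough such $w$, there are $i_0<\dots<i_n$ all of whose pairs have the same colour $(\delta_0,\delta_1)$. Let $s_0$ be the state reached at $i_0$ on neutral codewords. Some triple $(s_0,\delta_0,\delta_1)$ occurs for arbitrarily large $n$. Letting each letter $c$ act as $\delta_c$ gives a solvable automaton, by (F2).

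Given $u$, choose an occurrence of this triple with $n\ge|u|$. Let $a$ have $z_{u_h}$ at $i_{h-1}$ for each $h\le|u|$, and neutral codewords elsewhere. Some $f\in F$ agrees modulo $2^w$ with $2^dx$ for a solution $x$. Then
$$\pi_f(s_0u_1\cdots u_h)=x[i_h-d-k].$$
This window starts at a multiple of $k$ between $i_{h-1}+k$ and $i_h-k$. By (E1) and (E2), it holds the state reached after the letter $u_h$. Thus $\pi_f$ survives $u$, and Lemma 7 applies. ∎

### 5.4 Undecidability

**Theorem 2.** *From a Turing machine $M$ one can compute a basic term $e(a,x)$ with the following properties.*

1. *The formula $\forall a\,\exists x\;e\approx0$ holds in $\mathbb Z$ and in every $B_w$.*
2. *If $M$ halts on the empty input, then one basic term covers $e$ in $\mathbb Z$ and in every $B_w$.*
3. *Otherwise, each finite set of general terms, and each finite set of templates, covers $e$ at only finitely many widths. Moreover, no finite set of general terms with shifts by numerals only covers $e$ in $\mathbb Z$.*

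*Proof.* Take $e=e_{Q_M}$, and apply Theorem 1 and Lemmas 6, 10 and 11. ∎

**Corollary 1.** *Let the theory be BV or BZ. Let $\mathcal T$ be any class of its general terms that contains the basic terms. Given a basic term $e(a,x)$ such that $\forall a\,\exists x\;e\approx0$ is valid, the following are undecidable:*

- *whether $e\not\approx0$ has a finite and monotonic selection function with values in $\mathcal T$;*
- *whether some run of $\mathcal P_{\mathcal S}$ on $\exists a\,\forall x\;e\not\approx0$ with terms from $\mathcal T$ terminates;*
- *whether $\exists f\,\forall a\;e(a,f(a))\approx0$ has a solution in $\mathcal T$.*

*For basic terms, these problems are complete for the recursively enumerable sets, and no computable function of $e$ bounds the length of a shortest solution when one exists.*

*Proof.* Undecidability follows from Theorem 2 and Lemma 1. Whether a given finite set of basic terms is a cover is decidable by automata [4]. So the positive cases can be enumerated, and a computable bound would give a decision procedure. ∎

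The statement about templates applies to solvers that work at one width at a time and insert model values into their instances. If $M$ does not halt, no fixed finite set of templates suffices for large widths, whatever values are inserted.

## 6 Conclusion

Every formula of linear arithmetic with one quantifier alternation has a finite and monotonic selection function [19]. Once bitwise conjunction is added, satisfiability remains decidable, but the existence of such a function becomes undecidable, already for one equation in two variables. For bit-vectors this persists when instances may use multiplication and variable shifts, or alternatively constants that depend on the width.

Our argument does not cover division by non-constant terms, operators that change the width, or multiplication and variable shifts combined with width-dependent constants. Nor does it apply to instances with choice terms, as used in [14]. It would also be useful to identify large classes of equations for which the existence of a width-independent cover is decidable.

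## References

1. M. Ajtai. Determinism versus nondeterminism with arithmetic tests and computation. STOC 2012.
2. A. Bergeron and S. Hamel. Vector algorithms for approximate string matching. *Int. J. Found. Comput. Sci.*, 2002.
3. N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. Godbole. Controlling a population. *Log. Methods Comput. Sci.*, 2019.
4. J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.*, 1960.
5. B. Caulfield, M. N. Rabe, S. A. Seshia and S. Tripakis. What's decidable about syntax-guided synthesis? arXiv preprint, 2015.
6. B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.*, 2012.
7. S. Eilenberg. *Automata, Languages, and Machines*, Vol. B. Academic Press, 1976.
8. S. van Gool. Unification for temporal logic via duality and automata. Abstract, TACL 2024.
9. S. Gulwani, S. Jha, A. Tiwari and R. Venkatesan. Synthesis of loop-free programs. PLDI 2011.
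10. E. Hazard, O. Idir and D. Kuperberg. Explorable parity automata. arXiv:2410.23187.
11. Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383.
12. Y. Mansour, B. Schieber and P. Tiwari. Lower bounds for computations with the floor operation. *SIAM J. Comput.*, 1991.
13. R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.
14. A. Niemetz, M. Preiner, A. Reynolds, C. Barrett and C. Tinelli. Solving quantified bit-vectors using invertibility conditions. CAV 2018; arXiv:1804.05025.
15. A. Niemetz, M. Preiner, A. Reynolds, Y. Zohar, C. Barrett and C. Tinelli. Towards bit-width-independent proofs in SMT solvers. CADE 2019; arXiv:1905.10434.
16. C. Paperman, S. Salvati and C. Soyez-Martin. An algebraic approach to vectorial programs. STACS 2023.
17. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Inform. Control*, 1986.
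18. A. Reynolds, M. Deters, V. Kuncak, C. Tinelli and C. Barrett. Counterexample-guided quantifier instantiation for synthesis in SMT. CAV 2015.
19. A. Reynolds, T. King and V. Kuncak. An instantiation-based approach for solving quantified linear arithmetic. arXiv preprint, 2015.
20. O. Serre. Vectorial languages and linear temporal logic. *Theoret. Comput. Sci.*, 2004.
21. H. Straubing, D. Thérien and W. Thomas. Regular languages defined with generalized quantifiers. *Inform. Comput.*, 1995.
22. T. Wilke. Classifying discrete temporal properties. STACS 1999.
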